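\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Reg}{\bar{\mathcal R}_T}
\newcommand{\tT}{\widetilde T}
\newcommand{\tD}{\widetilde D}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\dmax}{d_{\max}}
\newcommand{\e}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\alg}[1]{\texttt{#1}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator*{\argmin}{arg\,min}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\title{Multiarmed Bandits with Drifting Losses\\ and Unrestricted Delays}
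\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the price of delayed feedback in multiarmed bandits depends on the speed at which the environment changes. A delay of $d$ rounds adds about $d$ to the regret when the losses are stationary, and about $\sqrt{dT}$ when they are adversarial. We determine the price between these extremes. The losses are independent across rounds and otherwise arbitrary, which includes the oblivious adversary. Our algorithm has regret of order $\min_\beta\big(|S_\beta|+\beta+(K\tT+\tD_\beta)/\beta\big)+K$, up to logarithmic factors. Here $K$ is the number of actions and $S_\beta$ is the set of rounds with delay above $\beta$. The bound has the form of the oracle bound of \citet{TCS19}, but the horizon and the total delay are replaced by quantities that can be far smaller. In $\tT$ a round is weighted by its noise variance plus the squared drift of the mean losses during its feedback loop. In $\tD_\beta$ a unit of delay is weighted by the squared drift alone. The algorithm needs no information about the delays, the drift, or the noise, and we prove matching lower bounds. For example, if the means have total variation $1\le V\le T/(d+1)$, then up to logarithmic factors the minimax regret is $\sqrt{KT}+d\sqrt V$ for noisy losses and $\sqrt{(K+d)(d+1)V}+K$ for deterministic ones.
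\end{abstract}

\section{Introduction}

In a multiarmed bandit problem a learner repeatedly selects one of $K$ actions and observes the loss of that action only. In applications the observation often comes late, and further decisions have to be made in the meantime. A late observation is harmful in two ways. The learner has to act without it for a while, and by the time it arrives it may describe an environment that no longer exists. This paper quantifies the second effect.

The existing theory covers two extremes. If the losses are stationary, observations never go out of date, and a fixed delay $d$ adds a term that does not grow with the horizon $T$, apart from logarithms \citep{Dudik11,JGS13,LSKM21}. If the losses are chosen by an oblivious adversary, the optimal regret is of order $\sqrt{(K+d)T}$, again up to logarithms \citep{CBGMM16}. For variable delays $d_t$ with sum $D$, \citet{TCS19} and \citet{BZCBB19} obtained $\sqrt{(KT+D)\ln K}$. By skipping the set $S_\beta$ of rounds with delay above $\beta$, \citet{TCS19} also proved the oracle bound
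\begin{equation}\label{eq:old}
\min_\beta\Big(|S_\beta|+\beta\ln K+\frac{KT+D_\beta}{\beta}\Big),
\end{equation}
where $D_\beta$ is the total delay of the remaining rounds. They assumed that each delay is announced at action time. \citet{ZS20} removed this assumption and a logarithmic factor.

The lower bound behind these results redraws all the losses every $d$ rounds. Most environments are neither stationary nor this volatile. For instance, user preferences may follow a daily cycle while feedback takes minutes. Best-of-both-worlds algorithms \citep{MZS22,MZS24,SLAM25} offer only their adversarial guarantee in such a case, and \eqref{eq:old} does not depend on the losses at all. The difficulty is not just one of analysis. Delayed exponential weights can suffer regret of order $\sqrt{dT}$ on losses that change only $\sqrt{T/d}$ times, whatever its learning rate (see Appendix~\ref{app:alt}).

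We proceed as follows. We first define the \emph{drift} $\Delta_t\in[0,1]$ of round $t$. It measures how far the mean losses move between the most recent round that the learner has heard from and the arrival of the feedback of round $t$. We then introduce \alg{Replay}, a mirror descent algorithm that occasionally repeats the most recent action whose outcome is known. The better that outcome and the longer the backlog, the more likely the repetition. When the drift is small, the profit from the repetitions pays both for the variance of the loss estimates and for the delay.

The drift cannot be observed, so it cannot be used for tuning. \alg{Replay} instead monitors an observable bound on its own regret and halts when a budget is exceeded. Restarting it with doubled budgets gives our main result (Theorem~\ref{thm:main}): up to logarithmic factors and an additive $K$, the bound \eqref{eq:old} holds with
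\[
T\ \text{ replaced by }\ \sum_t(\nu_t+\Delta_t^2)
\qquad\text{and}\qquad
D_\beta\ \text{ replaced by }\ \sum_{s\notin S_\beta}\ \sum_{t=s+1}^{s+d_s}\max\{\Delta_s,\Delta_t\}^2 ,
\]
where $\nu_t$ is the noise variance. The delays are unrestricted and are seen only at observation time. Noise does not enter the second sum.

Finally, we prove matching lower bounds for three families of problems (Theorem~\ref{thm:minimax}). They show that the familiar rule that delays up to $K$ are free can fail in both directions. With noisy, slowly drifting losses much longer delays are free. With deterministic losses of bounded variation even short delays multiply the regret by $\sqrt{d+1}$. Table~\ref{tab} collects the rates.

\begin{table}[t]
\centering\small
\caption{Minimax regret up to logarithmic factors. The noise variance is at most $\nu$, and $V\geq1$ bounds the total variation of the mean losses. With a fixed delay we assume $V\le T/(d+1)$. One algorithm attains all the rates without knowing which row applies.}
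\label{tab}
\smallskip
\begin{tabular}{llll}
\toprule
Losses & Delays & Regret & Reference\\
\midrule
Stationary & fixed & $\sqrt{KT}+d$ & \citet{LSKM21}\\[2pt]
Adversarial & total $D$ & $\sqrt{KT+D}$ & \citet{TCS19}\\[2pt]
Variation $V$, no noise & none & $\sqrt{K\min\{T,V\}}+K$ & \citet{BLLW19}\\[2pt]
Drift at most $\delta$ & fixed & $\sqrt{\nu KT}+\delta\sqrt{(K+d)T}+K+d$ & This paper\\[2pt]
Variation $V$ & fixed & $\sqrt{\nu KT}+\sqrt{(K+d)(d+1)V}+K$ & This paper\\[2pt]
Variation $V$, no noise & total $D$ & $\sqrt{K\min\{T,V+\sqrt{DV}\}}+\sqrt D+K$ & This paper\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Additional related work}

Regret bounds for gradually changing losses go back to \citet{Chiang12} and \citet{RS13}. \citet{SHEG22} separate noise from drift in online convex optimization. Path-length bounds for bandits without delay were proved by \citet{WL18} and \citet{BLLW19}. The idea of biasing the play towards the last action, by an amount that depends on its loss, is due to \citet{BLLW19}, and our repetition step is a variant of theirs. Running $d+1$ copies of their algorithm, as in \citet{JGS13}, gives $\tO\big((d+1)(\sqrt{KV}+K)\big)$ for deterministic losses. Our bound is smaller by a factor of order $\sqrt{\min\{K,d+1\}}$. With neither delay nor noise our result becomes a bound in terms of $\sum_t\|\ell_t-\ell_{t-1}\|_\infty^2$. We recall that such a bound was recently obtained by a sharper analysis of the algorithm of \citet{BLLW19}, and we claim no priority for this special case.

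With full information, optimism under delay was studied by \citet{Flaspohler21}, \citet{HIMM22}, and \citet{EJQRZ26}. In particular, \citet{HIMM22} use an extrapolation step that exceeds the update step by a factor proportional to the delay, and our repetition rate follows the same principle. For delayed bandits, \citet{GJ21} adapt to the size of the losses. We know of no earlier bound for delayed bandits in which the delay term scales with the drift.

Several other ingredients are borrowed. Skipping is from \citet{TCS19}, and counting outstanding observations is from \citet{ZS20}. Analysis in the order of arrival appears in \citet{JGS16}, \citet{TCS19}, and \citet{RAR26}. The sum of entropy and log-barrier was introduced by \citet{BCL18}, and moving averages were used as loss predictions by \citet{Ito21}. Restarting on an observed regret bound is in the spirit of \citet{EGKR11}.

\section{Setting and notation}

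There are $K\ge2$ actions and $T\ge\max\{K,3\}$ rounds. Before the game an adversary fixes a delay $d_t$ and a distribution on $[0,1]^K$ for every round $t$. The loss vectors $\ell_1,\dots,\ell_T$ are drawn independently from these distributions. We write
\[
\mu_t=\E[\ell_t],\qquad \nu_t=\max_a\Var(\ell_t^a)\le\tfrac14 .
\]
Point masses give the oblivious adversarial setting, and identical distributions give the stochastic one. Feedback that arrives after the game is of no use, so we assume $t+d_t\le T$. Accordingly, a \emph{fixed delay} $d$ means $d_t=\min\{d,T-t\}$.

\medskip\noindent
\fbox{\begin{minipage}{0.96\textwidth}
\textbf{Protocol for bandits with drifting losses and delayed feedback}

\smallskip
For $t=1,\dots,T$:
\begin{enumerate}[topsep=0pt,itemsep=0pt,parsep=0pt]
\item The learner selects $A_t\in[K]=\{1,\dots,K\}$ and incurs $\ell_t^{A_t}$.
\item For every $s$ with $s+d_s=t$, the learner receives $(s,\ell_s^{A_s})$.
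\end{enumerate}
\end{minipage}}

\medskip
The learner knows only $K$ and $T$. Its expected regret is
\[
\Reg=\E\Big[\sum_{t=1}^T\mu_t^{A_t}\Big]-\min_a\sum_{t=1}^T\mu_t^a .
\]

Let $f(t)=\max\{s:s+d_s<t\}$ be the \emph{freshest} round observed before round $t$, with $f(t)=0$ if there is none. The \emph{feedback loop} of round $t$ is $I_t=\{s\ge1: f(t)\le s\le t+d_t\}$, and the \emph{drift} of round $t$ is
\[
\Delta_t=\max_{s,s'\in I_t}\|\mu_s-\mu_{s'}\|_\infty .
\]
With $S_\beta=\{t:d_t>\beta\}$, the \emph{effective horizon} and the \emph{effective delay} are
\[
\tT=\sum_{t=1}^T(\nu_t+\Delta_t^2),\qquad
\tD_\beta=\sum_{s\notin S_\beta}\ \sum_{t=s+1}^{s+d_s}\max\{\Delta_s,\Delta_t\}^2 .
\]
Thus $\tT\le\frac54T$ and $\tD_\beta\le\sum_{s\notin S_\beta}d_s$. We let $D=\sum_td_t$, $\dmax=\max_td_t$, and $\tD=\tD_{\dmax}$. We also abbreviate
\[
K'=\frac{K\ln T}{\ln K},\qquad \Phi(\beta)=|S_\beta|+\frac{K'\tT+\tD_\beta}{\beta}.
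\]
The standard basis vectors are $\e_a$. For a distribution $q$ on $[K]$ and $x,x'\in\mathbb R^K$, we write $\Var_q(x)$ and $\Cov_q(x,x')$ for the variance and covariance of $x^A$ and $x'^A$ when $A\sim q$.

\section{Fixed threshold: Algorithm and results}

This section describes a single run of \alg{Replay}. A run starts in some round $t_0$ with an integer threshold $\beta\ge\beta_0:=\lceil K'\ln T\rceil$, and it may halt before the game ends. It uses the numerical constants $\kappa=2\cdot10^6$ and $\eps=10^{-8}$, which we have not tried to optimize, and the parameters
\begin{equation}\label{eq:par}
\gamma=\frac{\eps}{\beta},\qquad \eta=K'\gamma\le\frac{\eps}{\ln T},\qquad
B=\frac{\beta\ln K}{\eps}=\frac{\ln K}{\gamma}=\frac{K\ln T}{\eta}.
\end{equation}

\subsection{Mirror descent with repetitions (\alg{Replay})}

Algorithm~\ref{alg} maintains a distribution $q_i$, where $i$ counts updates rather than rounds. It is updated by mirror descent with the regularizer
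\[
\psi(q)=\frac1\eta\sum_a\ln\frac1{q^a}+\frac1\gamma\sum_aq^a\ln q^a ,
\]
whose Bregman divergence we denote by $D_\psi$. Observed losses are centered at a running average $b_i$.

The learner does not sample from $q_i$ itself. It moves some probability to the action of the freshest round, in proportion to one minus the loss observed there. The reason is as follows. Apart from terms involving noise and drift, estimation and delay together cost about $(\eta+\gamma\sigma_t)\Var_q(\mu_t)$ in round $t$, where $\sigma_t$ is the backlog. The move with rate $\alpha_t$ changes the expected loss by $-\alpha_t\Cov_q(\mu_t,\mu_{f(t)})$, and
\begin{equation}\label{eq:cov}
\Cov_q(\mu_t,\mu_{f(t)})
=\tfrac12\big(\Var_q(\mu_t)+\Var_q(\mu_{f(t)})-\Var_q(\mu_t-\mu_{f(t)})\big)
\ge\tfrac12\big(\Var_q(\mu_t)-\Delta_t^2\big).
\end{equation}
If $\alpha_t$ is a large multiple of $\eta+\gamma\sigma_t$, the variance cancels and only $\alpha_t\Delta_t^2$ remains. The move is linear in the observation, so one noisy loss of one action is as good in expectation as the whole vector $\mu_{f(t)}$.

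\begin{algorithm}[t]
\caption{\alg{Replay}}\label{alg}
\DontPrintSemicolon
\KwIn{Threshold $\beta$; first round $t_0$}
Set $\gamma,\eta,B$ by \eqref{eq:par}. Set $i=1$, $q_1=(1/K,\dots,1/K)$, $b_1=0$, $W_0=0$\;
\For{$t=t_0,\dots,T$}{
 Let $\sigma_t=|\{s:\max\{t_0,t-\beta\}\le s<t\le s+d_s\}|$ and $\alpha_t=\kappa(\eta+\gamma\sigma_t)$\;
 \eIf{$f(t)\ge\max\{t_0,t-\beta-1\}$}{
  $p_t=q_i+\alpha_tv_j$, where $j$ is the update that used the feedback of round $f(t)$\;}{
  $p_t=q_i$\;}
 Play $A_t\sim p_t$\;
 \For{each $s\ge\max\{t_0,t-\beta\}$ with $s+d_s=t$, in increasing order}{
  $a_i=A_s$,\quad $c_i=\ell_s^{A_s}$,\quad $r_i=q_i^{a_i}/p_s^{a_i}$,\quad $y_i=r_i(c_i-b_i)$\;
  $\hat\ell_i=(c_i-b_i)\,\e_{a_i}/p_s^{a_i}$,\quad $v_i=r_i(1-c_i)(\e_{a_i}-q_i)$\;
  $q_{i+1}=\argmin_q\{\ip{\hat\ell_i,q}+D_\psi(q,q_i)\}$ over the simplex,\quad $b_{i+1}=b_i+y_i/4$\;
  $W_i=W_{i-1}+(1-r_i)(c_i-b_i)+2\eta y_i^2$\;
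  Halt if (H1) or (H2) holds, and otherwise increase $i$ by one\;
 }
 Halt if (H3) holds\;
}
\end{algorithm}

\subsection{Skipping and halting}

A round $s\ge t_0$ is \emph{skipped} at the end of round $s+\beta$ if its feedback has not arrived by then. The run halts as soon as one of the following occurs.
\begin{enumerate}[label=(H\arabic*),topsep=2pt,itemsep=0pt]
\item $W_i>B$.
\item $q_{i+1}^a/q_j^a\notin[\frac12,2]$ for some action $a$ and some $j$ with $i+1-4\beta\le j\le i$.
\item More than $B$ rounds have been skipped.
\end{enumerate}
These rules cap the regret of a run in any environment. The substance of the next theorem is its second part: a run with a large enough threshold is unlikely to halt.

\begin{theorem}\label{thm:run}
Consider a run of \alg{Replay} with any first round $t_0$ and any integer $\beta\ge\beta_0$.
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item For every action $a$ we have $\E\big[\sum_t(\ip{\mu_t,p_t}-\mu_t^a)\big]\le5B$, where the sum is over the rounds played by the run.
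\item If $\Phi(\beta)\le\beta\ln K$, then the run halts with probability at most $1/4$.
\end{enumerate}
\end{theorem}

The proof is outlined in Section~\ref{sec:analysis} and given in full in Appendix~\ref{app:full}.

\section{Unknown drift and delays: Oracle tuning and results}

The best threshold depends on the drift, the noise, and the delays. We now show that none of them has to be known.

\subsection{Setup}

In epoch $m=0,1,\dots$ we run \alg{Replay} with threshold $\beta_m=2^m\beta_0$. When a run halts, the next one starts in the following round and makes no updates with feedback from earlier epochs. We call the resulting algorithm \alg{DoublingReplay}. Unlike the scheme of \citet{TCS19}, it never evaluates the quantity to which it adapts.

\subsection{Results}

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for all delays and all loss distributions, \alg{DoublingReplay} satisfies
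\[
\Reg\le C\min_{\beta\ge1}\Big\{|S_\beta|+\beta\ln K+\frac{K'\tT+\tD_\beta}{\beta}\Big\}+CK\ln^2T .
\]
\end{theorem}

\begin{proof}
For $\beta'\ge\beta$ we have $\tD_{\beta'}\le\tD_\beta+\beta'(|S_\beta|-|S_{\beta'}|)$, so $\Phi$ is nonincreasing. Fix $\beta$, let $\beta^*=\max\{\beta_0,\beta,\Phi(\beta)/\ln K\}$, and let $m^*$ be the first index with $\beta_{m^*}\ge\beta^*$. Then $\beta_{m^*}\le2\beta^*$, and $\Phi(\beta_m)\le\beta_m\ln K$ for all $m\ge m^*$.

The event that an epoch starts in round $t_0$ is independent of the losses and random draws from $t_0$ on, so Theorem~\ref{thm:run} applies conditionally on it. By part (ii), epoch $m^*+k$ is reached with probability at most $4^{-k}$. By part (i),
\[
\Reg\le\frac{5\ln K}{\eps}\Big(\sum_{m<m^*}\beta_m+\sum_{k\ge0}4^{-k}2^k\beta_{m^*}\Big)\le\frac{30}{\eps}\,\beta^*\ln K .
\]
It remains to note that $\beta_0\ln K\le2K\ln^2T$.
\end{proof}

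\begin{corollary}\label{cor}
\alg{DoublingReplay} satisfies both of the bounds
\begin{align}
\Reg&=\mathcal O\Big(\sqrt{K\tT\ln T}+\sqrt{\tD\ln K}+\dmax\ln K+K\ln^2T\Big),\label{eq:exp1}\\
\Reg&=\mathcal O\Big(\sqrt{K\tT\ln T}+\min_{S\subseteq[T]}\Big\{|S|+\sqrt{\textstyle\sum_{t\notin S}d_t\ln K}\Big\}+K\ln^2T\Big).\label{eq:exp2}
\end{align}
\end{corollary}

\begin{proof}
For \eqref{eq:exp1} take $\beta=1+\dmax+\big((K'\tT+\tD)/\ln K\big)^{1/2}$. For \eqref{eq:exp2} write $D'=\sum_{t\notin S}d_t$ and observe that $|S_\beta|+\tD_\beta/\beta\le\sum_t\min\{1,d_t/\beta\}\le|S|+D'/\beta$. Then take $\beta=1+\big((K'\tT+D')/\ln K\big)^{1/2}$.
\end{proof}

Since $\tT\le\frac54T$, the bound \eqref{eq:exp2} recovers that of \citet{ZS20}, except for a factor $\sqrt{\ln T}$ in the first term and the additive $K\ln^2T$.

The next theorem shows that the dependence on drift and noise is optimal. The \emph{variation} of an environment is $\sum_{t=2}^T\|\mu_t-\mu_{t-1}\|_\infty$.

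\begin{theorem}\label{thm:minimax}
Let $\nu\in[0,\frac14]$. Among the environments with $\nu_t\le\nu$ for all $t$, consider the following classes and rates $\rho$.
\begin{enumerate}[label=(\alph*),topsep=2pt,itemsep=2pt]
\item Fixed delay $d<T$ and $\Delta_t\le\delta$ for all $t$, where $\delta\in[0,1]$:
\[\rho=\sqrt{\nu KT}+\delta\sqrt{(K+d)T}+K+d .\]
\item Fixed delay $d$ and variation at most $V$, where $1\le V\le T/(d+1)$:
\[\rho=\sqrt{\nu KT}+\sqrt{(K+d)(d+1)V}+K .\]
\item Total delay at most $D\le T^2$ and variation at most $V$, where $V\ge1$:
\[\rho=\sqrt{\nu KT}+\sqrt{K\min\{T,V+\sqrt{DV}\}}+\sqrt D+K .\]
\end{enumerate}
On each class \alg{DoublingReplay} has regret $\mathcal O(\rho\ln^2T)$. Every learner has regret $\Omega(\rho)$ on some member of the class, even if it is told the class and all the delays in advance. The implied constants are universal.
\end{theorem}

The proof is in Appendix~\ref{app:add}.

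\subsection{Comparison of the drift and worst-case bounds}

For noise of constant variance, Theorem~\ref{thm:minimax}(a) says that a fixed delay is free until it reaches $\min\{K/\delta^2,\sqrt{KT}\}$. This interpolates between the adversarial threshold $K$ and the stochastic threshold $\sqrt{KT}$. The gain can be polynomial in environments that are far from stationary.

\begin{example}
Take two Bernoulli actions with means $\frac12\pm\frac14\sin(2\pi t/P)$, where $P=T^{3/4}$, and a fixed delay $d=\lceil\sqrt T\rceil$. The better action changes about $T^{1/4}$ times, and the gap is typically of constant size. Skipping does not help, because almost all the delays are equal. However, $\Delta_t=\mathcal O(T^{-1/4})$, so $\tD=\mathcal O(T)$ while $D=\Theta(T^{3/2})$. The two bounds are
\[
\text{oracle bound \eqref{eq:old}}:\ \Theta(T^{3/4}),\qquad\qquad
\text{drift bound \eqref{eq:exp1}}:\ \tO(T^{1/2}).
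\]
\end{example}

For deterministic losses the picture changes. If $d\le K\le V\le T/(d+1)$, the rate in Theorem~\ref{thm:minimax}(b) is $\sqrt{K(d+1)V}$, which is $\sqrt{d+1}$ times the rate without delay. Under a budget on the total delay the same interaction produces the term $K^{1/2}(DV)^{1/4}$ in part (c).

\section{Analysis of Algorithm~\ref{alg}}\label{sec:analysis}

This section sets out the lemmas behind Theorem~\ref{thm:run}. They are proved in Appendix~\ref{app:full}.

\subsection{Additional notation}

Fix $t_0$ and $\beta$. A round $t\ge t_0$ is \emph{kept} if $d_t\le\beta$. List the kept rounds as $z_1,z_2,\dots$ in order of arrival, breaking ties by round number, so that update $i$ uses round $z_i$. A kept round is \emph{served} if $f(t)\ge\max\{t_0,t-\beta-1\}$, in which case $f(t)$ is also kept. Let $\mathcal N$ be the set of kept rounds that are not served. For a kept round $t$ we define the following indices.
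\begin{itemize}[topsep=2pt,itemsep=0pt]
\item $i(t)$ is its position in the list.
\item $k(t)$ is one plus the number of kept rounds that arrive before round $t$.
\item $j(t)=i(f(t))$, which is defined only if $t$ is served.
\end{itemize}
Thus $p_t=q_{k(t)}+\alpha_tv_{j(t)}$ for served rounds, and $p_t=q_{k(t)}$ for $t\in\mathcal N$. These sets and indices, and the rates $\alpha_t$, depend only on the delays. They are defined whether or not the run reaches round $t$.

Let $\tau$ be the number of updates made by the run. Suppose that each $A_t$ is drawn from $p_t$ using its own independent random seed. Let $\mathcal F_i$ be generated by the seeds and loss vectors of $z_1,\dots,z_{i-1}$, and write $\E_i=\E[\,\cdot\mid\mathcal F_i]$. The algorithm makes no use of an action until its feedback arrives, and (H3) depends only on the delays. Hence $\{\tau\ge i\}\in\mathcal F_i$. On this event $q_i$, $b_i$, and $p_{z_i}$ are $\mathcal F_i$-measurable, while the seed and losses of $z_i$ are independent of $\mathcal F_i$. In particular, for fixed $x\in\mathbb R^K$,
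\begin{equation}\label{eq:means}
\E_i[r_i]=1,\qquad \E_i[\hat\ell_i]=\mu_{z_i}-b_i\mathbf 1,\qquad \E_i\ip{x,v_i}=-\Cov_{q_i}(x,\mu_{z_i}).
\end{equation}

The local geometry of $\psi$ is described by
\[
h^a(q)=\Big(\frac1{\eta(q^a)^2}+\frac1{\gamma q^a}\Big)^{-1},\qquad
w^{aa'}(q)=\frac{h^ah^{a'}}{\|h\|_1},\qquad
H(q)=\operatorname{diag}(h)-\frac{hh^\top}{\|h\|_1}.
\]
We have $H\e_a=\sum_{a'\ne a}w^{aa'}(\e_a-\e_{a'})$, and
\begin{equation}\label{eq:H}
\sum_{a'\ne a}w^{aa'}\le h^a\le\min\{\eta(q^a)^2,\gamma q^a\},\qquad
0\le x^\top Hx=\min_{m\in\mathbb R}\sum_ah^a(x^a-m)^2\le\gamma\Var_q(x).
\end{equation}

\subsection{Analysis of mirror descent with repetitions}

The first lemma shows that the algorithm is well defined.

\begin{lemma}\label{lem:basic}
Every kept round satisfies $k(t)\le i(t)\le k(t)+4\beta$, and every served round satisfies $j(t)<k(t)\le i(t)\le j(t)+4\beta$. Moreover, $|\mathcal N|\le\beta+1+|S_\beta|$ and $\alpha_t\le1/16$. Throughout the run $p_t$ is a positive probability vector, $r_i\le4$, and $b_i\in[0,1]$.
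\end{lemma}

The second lemma says that an update is almost linear in the loss estimate.

\begin{lemma}\label{lem:step}
For $i\le\tau$ and every action $a$ we have $|\ln(q_{i+1}^a/q_i^a)|\le2\eta|y_i|$. Moreover,
\begin{equation}\label{eq:step}
q_i-q_{i+1}=\frac{y_i}{q_i^{a_i}}\sum_{a\ne a_i}(1+\zeta_a)\,w^{a_ia}(q_i)\,(\e_{a_i}-\e_a)
\qquad\text{with}\quad|\zeta_a|\le24\eta|y_i|\le1 .
\end{equation}
\end{lemma}

The last two lemmas control the random halting rules.

\begin{lemma}\label{lem:H2}
Rule (H2) is triggered with probability at most $1/8$.
\end{lemma}

\begin{lemma}\label{lem:H1}
If $\Phi(\beta)\le\beta\ln K$, then rule (H1) is triggered with probability at most $1/8$.
\end{lemma}

\subsection{Proof sketch of Theorem~\ref{thm:run}}

The mirror descent inequality bounds the estimated regret after $n$ updates by $2B+W_n$. Together with (H1) and (H3) this gives part (i). Part (ii) follows from Lemmas~\ref{lem:H2} and~\ref{lem:H1}. The latter is the main step. We book the profit of each repetition at update $j(t)$, where it is determined, which is before any of the costs of round $t$ are booked. By \eqref{eq:cov} the expected profit booked up to update $n$ is, apart from drift terms, at least half of
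\begin{equation}\label{eq:U}
U_n=\sum_{t\text{ served}:\ j(t)\le n}\alpha_t\Var_{q_{j(t)}}(\mu_t).
\end{equation}
We show that the cost of estimation, the cost of delay, and the random fluctuations of $W_n$ are together at most $U_n/2$ plus a fraction of $B$, for all $n$ at once. No bound on $U_n$ itself is needed.

\section{Discussion}

We have shown that a unit of delay enters the regret bound in proportion to the squared drift of the losses, and that noise does not add to its price. The resulting bound connects the stochastic and adversarial rates for delayed bandits. It is attained without tuning and is optimal up to logarithmic factors on the classes of Theorem~\ref{thm:minimax}.

Several questions remain. Our constants are large, and we do not know whether the factor $\sqrt{\ln T}$ is needed. A skipped round is charged one unit even if nothing drifts, so in a stationary environment the term $\min_\beta(|S_\beta|+\beta\ln K)$ can exceed the maximal backlog, which governs the stochastic bound of \citet{SLAM25}. It would be interesting to make the cost of skipping depend on the drift as well, and to add gap-dependent guarantees. Our lower bounds concern classes of problems, and we do not claim optimality for each individual delay sequence. Finally, the proof requires that the mean losses do not react to the learner's actions. Removing this requirement could lead to fast convergence in games with delayed bandit feedback, in analogy with \citet{EJQRZ26}.

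\begin{thebibliography}{99}\small

\bibitem[Auer et~al.(2002)]{ACFS02}
P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM Journal on Computing}, 32(1), 2002.

\bibitem[Beygelzimer et~al.(2011)]{BLLRS11}
A.~Beygelzimer, J.~Langford, L.~Li, L.~Reyzin, and R.~E. Schapire. Contextual bandit algorithms with supervised learning guarantees. In \emph{AISTATS}, 2011.

\bibitem[Bistritz et~al.(2019)]{BZCBB19}
I.~Bistritz, Z.~Zhou, X.~Chen, N.~Bambos, and J.~Blanchet. Online EXP3 learning in adversarial bandits with delayed feedback. In \emph{NeurIPS}, 2019.

\bibitem[Bubeck et~al.(2018)]{BCL18}
S.~Bubeck, M.~B. Cohen, and Y.~Li. Sparsity, variance and curvature in multi-armed bandits. In \emph{ALT}, 2018.

\bibitem[Bubeck et~al.(2019)]{BLLW19}
S.~Bubeck, Y.~Li, H.~Luo, and C.-Y. Wei. Improved path-length regret bounds for bandits. In \emph{COLT}, 2019.

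\bibitem[Cesa-Bianchi et~al.(2016)]{CBGMM16}
N.~Cesa-Bianchi, C.~Gentile, Y.~Mansour, and A.~Minora. Delay and cooperation in nonstochastic bandits. In \emph{COLT}, 2016.

\bibitem[Chiang et~al.(2012)]{Chiang12}
C.-K. Chiang, T.~Yang, C.-J. Lee, M.~Mahdavi, C.-J. Lu, R.~Jin, and S.~Zhu. Online optimization with gradual variations. In \emph{COLT}, 2012.

\bibitem[Dud\'ik et~al.(2011)]{Dudik11}
M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin, and T.~Zhang. Efficient optimal learning for contextual bandits. In \emph{UAI}, 2011.

\bibitem[van Erven et~al.(2011)]{EGKR11}
T.~van Erven, P.~Gr\"unwald, W.~M. Koolen, and S.~de~Rooij. Adaptive Hedge. In \emph{NeurIPS}, 2011.

\bibitem[Esposito et~al.(2026)]{EJQRZ26}
E.~Esposito, A.~Jacobsen, H.~Qiu, A.~Ryabchenko, and M.~Zhang. Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents. arXiv:2611.07773, 2026.

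\bibitem[Flaspohler et~al.(2021)]{Flaspohler21}
G.~Flaspohler, F.~Orabona, J.~Cohen, S.~Mouatadid, M.~Oprescu, P.~Orenstein, and L.~Mackey. Online learning with optimism and delay. In \emph{ICML}, 2021.

\bibitem[Gy\"orgy and Joulani(2021)]{GJ21}
A.~Gy\"orgy and P.~Joulani. Adapting to delays and data in adversarial multi-armed bandits. In \emph{ICML}, 2021.

\bibitem[Hsieh et~al.(2022)]{HIMM22}
Y.-G. Hsieh, F.~Iutzeler, J.~Malick, and P.~Mertikopoulos. Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism. \emph{Journal of Machine Learning Research}, 23, 2022.

\bibitem[Ito(2021)]{Ito21}
S.~Ito. Parameter-free multi-armed bandit algorithms with hybrid data-dependent regret bounds. In \emph{COLT}, 2021.

\bibitem[Joulani et~al.(2013)]{JGS13}
P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Online learning under delayed feedback. In \emph{ICML}, 2013.

\bibitem[Joulani et~al.(2016)]{JGS16}
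P.~Joulani, A.~Gy\"orgy, and C.~Szepesv\'ari. Delay-tolerant online convex optimization: Unified analysis and adaptive-gradient algorithms. In \emph{AAAI}, 2016.

\bibitem[Lancewicki et~al.(2021)]{LSKM21}
T.~Lancewicki, S.~Segal, T.~Koren, and Y.~Mansour. Stochastic multi-armed bandits with unrestricted delay distributions. In \emph{ICML}, 2021.

\bibitem[Masoudian et~al.(2022)]{MZS22}
S.~Masoudian, J.~Zimmert, and Y.~Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback. In \emph{NeurIPS}, 2022.

\bibitem[Masoudian et~al.(2024)]{MZS24}
S.~Masoudian, J.~Zimmert, and Y.~Seldin. A best-of-both-worlds algorithm for bandits with delayed feedback with robustness to excessive delays. In \emph{NeurIPS}, 2024.

\bibitem[Rakhlin and Sridharan(2013)]{RS13}
A.~Rakhlin and K.~Sridharan. Online learning with predictable sequences. In \emph{COLT}, 2013.

\bibitem[Ryabchenko et~al.(2026)]{RAR26}
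A.~Ryabchenko, I.~Attias, and D.~M. Roy. A reduction from delayed to immediate feedback for online convex optimization with improved guarantees. arXiv:2602.02634, 2026.

\bibitem[Sachs et~al.(2022)]{SHEG22}
S.~Sachs, H.~Hadiji, T.~van Erven, and C.~Guzm\'an. Between stochastic and adversarial online convex optimization: Improved regret bounds via smoothness. In \emph{NeurIPS}, 2022.

\bibitem[Schlisselberg et~al.(2025)]{SLAM25}
O.~Schlisselberg, T.~Lancewicki, P.~Auer, and Y.~Mansour. Improved best-of-both-worlds regret for bandits with delayed feedback. arXiv:2505.24193, 2025.

\bibitem[Thune et~al.(2019)]{TCS19}
T.~S. Thune, N.~Cesa-Bianchi, and Y.~Seldin. Nonstochastic multiarmed bandits with unrestricted delays. In \emph{NeurIPS}, 2019.

\bibitem[Wei and Luo(2018)]{WL18}
C.-Y. Wei and H.~Luo. More adaptive algorithms for adversarial bandits. In \emph{COLT}, 2018.

\bibitem[Zimmert and Seldin(2020)]{ZS20}
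J.~Zimmert and Y.~Seldin. An optimal algorithm for adversarial bandits with arbitrary delays. In \emph{AISTATS}, 2020.

\end{thebibliography}

\appendix

\section{Alternative approaches}\label{app:alt}

One might hope to obtain drift bounds by retuning delayed exponential weights. This fails even with full information, because the algorithm loses about $d$ every time the leading action changes.

\begin{proposition}
Let $K=2$, $d\ge1$, $n\ge2$, and $T=4n^2d$. For every learning rate $\gamma>0$ there are deterministic losses of variation at most $2n$ on which exponential weights with full information and fixed delay $d$ has regret at least $nd/56=\sqrt{dT}/112$.
\end{proposition}

On the same losses \alg{DoublingReplay} has regret $\tO(d\sqrt n)$ with bandit feedback.

\begin{proof}
Let $P=nd\ge2d$ and $\phi(x)=1/(1+e^{\gamma x})$. We use binary losses with $g_t=\ell_t^1-\ell_t^2\in\{\pm1\}$ and partial sums $L_t$. The first action has probability $\phi(L_{t-1-d})$ for $t>d$, and $1/2$ before that. If $\gamma<4/P$, take $g_t=1$ for all $t$. The first $P$ rounds then cost at least $P/(1+e^4)\ge nd/56$.

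If $\gamma\ge4/P$, let $L_t$ be the triangular wave that starts at $0$ and oscillates between $P$ and $-P$, with period $4P$. Since $L_T=0$, the regret is at least $n\sum_sg_{s+1+d}\,\phi(L_s)-d$, where the sequences are extended periodically and $s$ ranges over one period. With $g_{s+1}$ in place of $g_{s+1+d}$ the sum would equal $\phi(-P)-\phi(P)\ge0$. The two signs differ only in the $d$ steps before each turning point. The difference contributes
\[
2\sum_{x=P-d}^{P-1}\big(\phi(-x)-\phi(x)\big)\ge2d\tanh(\gamma P/4)\ge\tfrac32d .
\]
The regret is therefore at least $\frac32nd-d\ge nd$.
\end{proof}

\section{Full proof of Theorem~\ref{thm:run}}\label{app:full}

By (H2), all $i,j\le\tau$ with $|i-j|\le4\beta$ satisfy
\begin{equation}\label{eq:stable}
q_i\le2q_j\ \text{ coordinatewise},\qquad\text{and hence}\qquad \Var_{q_i}(x)\le2\Var_{q_j}(x)\ \text{ for all }x .
\end{equation}

\subsection{Proof of Lemma~\ref{lem:basic}}

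The order of the indices follows from their definitions. Every index from $k(t)$ to $i(t)$, and from $j(t)$ to $i(t)$ if $t$ is served, belongs to a kept round whose feedback arrives in $[t-\beta-1,t+\beta]$. Such a round lies in $[t-2\beta-1,t+\beta]$. The indices therefore differ by at most $3\beta+1\le4\beta$.

If $t\in\mathcal N$ and $t\ge t_0+\beta+1$, then round $t-\beta-1$ has not been observed before round $t$, so it belongs to $S_\beta$. This bounds $|\mathcal N|$. Since $\sigma_t\le\beta$, we have $\alpha_t\le2\kappa\eps\le1/16$.

We prove the last claim by induction over time. The coordinates of $v_j$ sum to zero, and $v_j\ge-4q_j$. When a round uses $q_k$ and $v_j$, the count above gives $k-j\le4\beta$, whether or not that round is kept. As $q_k$ has passed the test (H2), we get $p_t\ge q_k-q_j/4\ge q_k/2$. If the round is later used in update $i$, then $q_i\le2q_k\le4p_t$, so $r_i\le4$. Consequently $b_{i+1}=(1-r_i/4)b_i+(r_i/4)c_i\in[0,1]$. \qed

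\subsection{Proof of Lemma~\ref{lem:step}}

We drop the index $i$ and write $A=a_i$, so that $\hat\ell=y\,\e_A/q^A$ with $|y|\le4$. For $\theta\in[0,1]$ let $q(\theta)$ be the result of the update with loss $\theta\hat\ell$. It lies in the relative interior of the simplex, and $\nabla\psi(q(\theta))-\nabla\psi(q)+\theta\hat\ell$ is a multiple of $\mathbf 1$. Since $\nabla^2\psi=\operatorname{diag}(h)^{-1}$, implicit differentiation gives
\[
\dot q(\theta)=-H(q(\theta))\,\hat\ell .
\]
As $H$ is positive semidefinite, $|H^{aA}|\le\sqrt{h^ah^A}\le\eta\,q^a(\theta)q^A(\theta)$. Hence
\[
\Big|\frac{d}{d\theta}\ln q^a(\theta)\Big|\le\eta|y|\,\frac{q^A(\theta)}{q^A}.
\]
The right side is at most $2\eta|y|<\ln2$ as long as $q^A(\theta)\le2q^A$. By continuity this holds on all of $[0,1]$, which proves the first claim.

Along the path each $h^a$ thus stays within a factor $e^{4\eta|y|}$ of its initial value, and each $w^{Aa}$ within a factor $e^{12\eta|y|}$. Integrating $\dot q$ and using $|e^x-1|\le2|x|$ for $|x|\le1$ gives \eqref{eq:step}. \qed

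\subsection{Proof of Lemma~\ref{lem:H2}}

Fix $a$. Let $Z_i=|\ln(q_{i+1}^a/q_i^a)|$ for $i\le\tau$, and $Z_i=0$ otherwise. By Lemma~\ref{lem:step}, $Z_i\le8\eta$ and
\[
Z_i\le\frac{2|q_{i+1}^a-q_i^a|}{q_i^a}\le\frac{4|H^{aa_i}(q_i)|}{q_i^a\,p_{z_i}^{a_i}} .
\]
By \eqref{eq:H}, $\E_iZ_i\le4\sum_{a'}|H^{aa'}(q_i)|/q_i^a\le8\gamma$. Since $e^x\le1+2x$ on $[0,1]$, we get $\E_ie^{Z_i/(8\eta)}\le e^{2\gamma/\eta}$. By Markov's inequality, a sum of $4\beta$ consecutive $Z_i$ exceeds $\ln2$ with probability at most
\[
\exp\Big(\frac{8\eps}{\eta}-\frac{\ln2}{8\eta}\Big)\le\exp\Big(-\frac1{20\eta}\Big)\le T^{-12},
\]
where we used $\eta\le\eps/\ln T$. A union bound over the at most $T^2$ choices of an action and a first index completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:H1}}

The assumption reads $\Phi(\beta)\le\eps B$. Together with \eqref{eq:par} and Lemma~\ref{lem:basic} it gives
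\begin{equation}\label{eq:good}
\eta\tT+\gamma\tD_\beta+\eps|S_\beta|\le\eps^2B,\qquad 1\le\beta\le\tfrac32\eps B,\qquad|\mathcal N|\le4\eps B,\qquad\eta\le\eps .
\end{equation}

We use a standard maximal inequality \citep[cf.][]{BLLRS11}. Let $\xi_i$ be $\mathcal F_{i+1}$-measurable, and let $\lambda>0$ satisfy $\lambda\xi_i\le1$. Then with probability at least $1-e^{-4}$,
\begin{equation}\label{eq:freedman}
\sum_{i\le n}\xi_i\le\sum_{i\le n}\big(\E_i\xi_i+\lambda\E_i\xi_i^2\big)+\frac4\lambda\qquad\text{for all }n\le\tau .
\end{equation}
Indeed, $e^x\le1+x+x^2$ for $x\le1$, so $\exp\big(\lambda\sum_{i\le\min\{n,\tau\}}(\xi_i-\E_i\xi_i-\lambda\E_i\xi_i^2)\big)$ is a supermartingale, and Ville's inequality applies. We invoke \eqref{eq:freedman} four times and work on the event that all four instances hold. This event has probability at least $1-4e^{-4}\ge7/8$.

Fix $n\le\tau$. Sums without a range are over $i\le n$, and $U=U_n$ is defined in \eqref{eq:U}. We show that $W_n<B$.

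\paragraph{Step 1: The cost of estimation.}
Let
\[
\bar\mu_i=\ip{q_i,\mu_{z_i}},\quad x_i=b_i-\bar\mu_i,\quad M_i=\Var_{q_i}(\mu_{z_i})+\nu_{z_i},\quad
G_i=\sum_aq_i^a\,\E_i(\ell_{z_i}^a-b_i)^2\le x_i^2+M_i .
\]
By convexity of the square and \eqref{eq:means},
\[
\E_i(b_{i+1}-\bar\mu_i)^2\le\E_i\Big[\Big(1-\frac{r_i}4\Big)x_i^2+\frac{r_i}4(c_i-\bar\mu_i)^2\Big]\le\frac34x_i^2+\frac14M_i .
\]
Apply \eqref{eq:freedman} to $(b_{i+1}-\bar\mu_i)^2\in[0,1]$ with $\lambda=1/15$. This gives
\[
\sum(b_{i+1}-\bar\mu_i)^2\le\frac45\sum x_i^2+\frac4{15}\sum M_i+60 .
\]
Since $|q_{i+1}^a-q_i^a|\le q_i^a$, we have $|\ip{q_{i+1}-q_i,\mu_{z_i}}|\le\sum_aq_i^a|\mu_{z_i}^a-\bar\mu_i|\le\sqrt{M_i}$. Hence, for $i<n$,
\[
x_{i+1}^2\le\frac98(b_{i+1}-\bar\mu_i)^2+9(\bar\mu_{i+1}-\bar\mu_i)^2
\le\frac98(b_{i+1}-\bar\mu_i)^2+18M_i+18\|\mu_{z_{i+1}}-\mu_{z_i}\|_\infty^2 .
\]
Let $J=\sum_{i<n}\|\mu_{z_{i+1}}-\mu_{z_i}\|_\infty^2$. Summing and using $x_1^2\le1$ yields
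\[
\sum x_i^2\le0.9\sum x_i^2+68.5+18.3\sum M_i+18J ,
\]
and therefore $\sum G_i\le685+184\sum M_i+180J$.

Suppose that $z_{i+1}$ is served. Then $f(z_{i+1})$ is among $z_1,\dots,z_i$, so $f(z_{i+1})\le z_i+d_{z_i}\le z_{i+1}+d_{z_{i+1}}$. The feedback loops of $z_i$ and $z_{i+1}$ thus share the round $z_i+d_{z_i}$, and $\|\mu_{z_{i+1}}-\mu_{z_i}\|_\infty\le\Delta_{z_i}+\Delta_{z_{i+1}}$. It follows that $J\le4\sum_t\Delta_t^2+|\mathcal N|$. Next, \eqref{eq:stable} and $\alpha_t\ge\kappa\eta$ give $\sum M_i\le2U/(\kappa\eta)+|\mathcal N|+\sum_t\nu_t$. With \eqref{eq:good} we conclude that
\begin{equation}\label{eq:G}
\eta\sum G_i\le\frac{368}{\kappa}U+\eta\big(685+720\tT+364|\mathcal N|\big)\le\frac{368}{\kappa}U+\eps B .
\end{equation}
Also $\E_iy_i^2\le4\E_i[r_i(c_i-b_i)^2]=4G_i$. A second use of \eqref{eq:freedman}, for $y_i^2\in[0,16]$ with $\lambda=1/16$, gives
\begin{equation}\label{eq:y}
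\sum y_i^2\le8\sum G_i+64 .
\end{equation}

\paragraph{Step 2: Booking the delay and the repetitions.}
Let $P_i=\{t\text{ kept}:k(t)\le i<i(t)\}$ be the set of other kept rounds in flight at update $i$. For every $t\in P_i\cup\{z_i\}$ the interval $[t,t+d_t]$ contains $z_i+d_{z_i}$. Hence $|P_i|\le\beta$. Define the deterministic vector $g_i=\sum_{t\in P_i}\mu_t\in[0,\beta]^K$, and let
\[
X_i=g_i^\top H(q_i)\hat\ell_i,\qquad Y_i=\sum_{t\text{ served}:\ j(t)=i}\alpha_t\ip{\mu_t,v_i}.
\]
The sum defining $Y_i$ has at most $\beta+1$ terms. By \eqref{eq:H}, \eqref{eq:step}, and $\gamma\beta=\eps$,
\begin{equation}\label{eq:X}
|X_i|\le\eps|y_i|,\qquad \ip{g_i,q_i-q_{i+1}}\le X_i+24\eps\eta y_i^2\le X_i+\eta y_i^2 .
\end{equation}
For a kept round with $i(t)\le n$, the vector $p_t-q_{i(t)}$ equals $\sum_{i=k(t)}^{i(t)-1}(q_i-q_{i+1})$, plus $\alpha_tv_{j(t)}$ if $t$ is served. Therefore $\sum\ip{\mu_{z_i},p_{z_i}-q_i}$ and $\sum\big(\ip{g_i,q_i-q_{i+1}}+Y_i\big)$ differ only through rounds with $i(t)>n$. Such a round contributes $\ip{\mu_t,q_{k(t)}-q_{n+1}}$ if $k(t)\le n$, and $\alpha_t\ip{\mu_t,v_{j(t)}}$ if $j(t)\le n$. These are at most $1$ and $1/4$ in absolute value. By Lemma~\ref{lem:basic} at most $4\beta$ rounds contribute, so
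\begin{equation}\label{eq:book}
\sum\ip{\mu_{z_i},p_{z_i}-q_i}\le\sum(X_i+Y_i)+\eta\sum y_i^2+5\beta .
\end{equation}

\paragraph{Step 3: The repetitions pay for the delay.}
A round in $S_\beta$ is counted in at most $\beta$ of the $\sigma_t$. Hence $\sum_t\sigma_t\Delta_t^2\le\tD_\beta+\beta|S_\beta|$, and \eqref{eq:good} gives $\sum_t\alpha_t\Delta_t^2\le\kappa\eps^2B$. By \eqref{eq:means} and \eqref{eq:cov},
\[
\sum\E_iY_i\le-\tfrac12U+\tfrac12\kappa\eps^2B .
\]
Since $H\mathbf 1=0$, we have $\E_iX_i=\sum_{t'\in P_i}\mu_{t'}^\top H(q_i)\mu_{z_i}$. Consider one term of this sum, and let $s<t$ be the rounds $t'$ and $z_i$ in increasing order. Their flights overlap, so $t\le s+d_s$. Thus $s$ is counted in $\sigma_t$, and $\|\mu_s-\mu_t\|_\infty\le\Delta_s$. By Cauchy--Schwarz and \eqref{eq:H}, the term is at most
\[
\gamma\sqrt{\Var_{q_i}(\mu_t)}\Big(\sqrt{\Var_{q_i}(\mu_t)}+\Delta_s\Big)\le\gamma\Big(\frac32\Var_{q_i}(\mu_t)+\frac12\Delta_s^2\Big).
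\]
Each pair $(s,t)$ occurs for at most one $i$, namely $\min\{i(s),i(t)\}$. If $t$ is served, then $j(t)<k(t)\le i\le i(t)$, and \eqref{eq:stable} gives $\Var_{q_i}(\mu_t)\le2\Var_{q_{j(t)}}(\mu_t)$. If $t\in\mathcal N$, we bound the variance by $1/4$. As $\alpha_t\ge\kappa\gamma\sigma_t$, we get $\sum\E_iX_i\le3U/\kappa+\gamma\beta|\mathcal N|+\gamma\tD_\beta$. With \eqref{eq:good},
\begin{equation}\label{eq:mean}
\sum\E_i(X_i+Y_i)\le\Big(\frac3\kappa-\frac12\Big)U+\eps B .
\end{equation}

\paragraph{Step 4: Second moments.}
Let
\[
R_i=r_i\sum_{t\text{ served}:\ j(t)=i}\alpha_t\big(\mu_t^{a_i}-\ip{q_i,\mu_t}\big)^2\in[0,\beta/2].
\]
Then $\sum\E_iR_i=U$. A third use of \eqref{eq:freedman}, with $\lambda=2/\beta$, gives $\sum R_i\le2U+2\beta$. By Cauchy--Schwarz, $Y_i^2\le\frac{\beta+1}{16}\cdot4R_i\le\frac\beta2R_i$, so $\sum\E_iY_i^2\le\frac\beta2U$. By \eqref{eq:X}, $\E_iX_i^2\le G_i$.

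Let $t=z_i$ be served and write $j=j(t)$. Then $p_t\le2q_i+\alpha_tr_j\e_{a_j}$ and $\alpha_tr_j\le1/4$. Jensen's inequality and \eqref{eq:stable} give $(\ip{q_j,\mu_t}-b_i)^2\le2G_i$. Hence
\begin{align*}
\E_i(c_i-b_i)^2&\le2G_i+\alpha_tr_j\Big(\nu_t+2\big(\mu_t^{a_j}-\ip{q_j,\mu_t}\big)^2+4G_i\Big)\\
&\le3G_i+\frac{\nu_t}4+2\alpha_tr_j\big(\mu_t^{a_j}-\ip{q_j,\mu_t}\big)^2 .
\end{align*}
For $t\in\mathcal N$ the left side is at most $2G_i$. Summing and using the bound on $\sum R_i$,
\[
\sum\E_i(c_i-b_i)^2\le3\sum G_i+\tT/4+4U+4\beta .
\]
Now set $\xi_i=(1-r_i)(c_i-b_i)+X_i+Y_i$. Since $|1-r_i|\le3$, we have $|\xi_i|\le4\beta$ and $\xi_i^2\le27(c_i-b_i)^2+3X_i^2+3Y_i^2$. Therefore
\begin{equation}\label{eq:second}
\sum\E_i\xi_i^2\le84\sum G_i+7\tT+110\beta(U+1).
\end{equation}

\paragraph{Step 5: Conclusion.}
We use \eqref{eq:freedman} for the last time, for these $\xi_i$ and $\lambda=32/B$. By \eqref{eq:par}, $\lambda\le16\eta$ and $\lambda\beta\le48\eps$, so $\lambda\xi_i\le1$. Since $(1-r_i)(c_i-b_i)=\ip{\hat\ell_i,p_{z_i}-q_i}$, we have
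\[
\E_i\xi_i=\ip{\mu_{z_i},p_{z_i}-q_i}+\E_i(X_i+Y_i).
\]
After inserting \eqref{eq:book}, the sum $\sum(X_i+Y_i)$ appears on both sides of \eqref{eq:freedman} and cancels. Adding $2\eta\sum y_i^2$ to both sides leaves
\[
W_n\le\frac B8+5\beta+3\eta\sum y_i^2+\sum\E_i(X_i+Y_i)+\lambda\sum\E_i\xi_i^2 .
\]
By \eqref{eq:y}, \eqref{eq:mean}, \eqref{eq:second}, and \eqref{eq:good},
\[
W_n\le\frac B8+9\eps B+1368\,\eta\sum G_i+\Big(\frac3\kappa+5280\eps-\frac12\Big)U .
\]
Finally, \eqref{eq:G} gives
\[
W_n\le\frac B8+1377\eps B+\Big(\frac{503427}{\kappa}+5280\eps-\frac12\Big)U<B ,
\]
because $U\ge0$ and its coefficient is negative. \qed

\subsection{Full proof of Theorem~\ref{thm:run}}

For part (i), let $u=(1-1/T)\e_a+q_1/T$. As $q_1$ is uniform and $u\ge q_1/T$,
\[
D_\psi(u,q_1)=\psi(u)-\psi(q_1)\le\frac{K\ln T}{\eta}+\frac{\ln K}{\gamma}=2B .
\]
The optimality condition of the update gives $\ip{\hat\ell_i,q_{i+1}-u}\le D_\psi(u,q_i)-D_\psi(u,q_{i+1})$. By \eqref{eq:step} and \eqref{eq:H}, $\ip{\hat\ell_i,q_i-q_{i+1}}\le2\eta y_i^2$. Adding $\ip{\hat\ell_i,p_{z_i}-q_i}=(1-r_i)(c_i-b_i)$ and summing,
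\[
\sum_{i\le\tau}\ip{\hat\ell_i,p_{z_i}-u}\le2B+W_\tau\le3B+4 .
\]
The last step uses (H1) and the fact that the increments of $W$ are at most $4$. Since $\{\tau\ge i\}\in\mathcal F_i$, by \eqref{eq:means} the left side has the same expectation as $\sum_{i\le\tau}\ip{\mu_{z_i},p_{z_i}-u}$. Replacing $u$ by $\e_a$ costs at most $1$.

A round that is played but not used in an update either was skipped before the last round of the run or is among the last $\beta+1$ rounds of the run. By (H3) there are at most $B+\beta+1$ such rounds, and each costs at most $1$. The total is at most $4B+\beta+6\le5B$.

For part (ii), the assumption gives $|S_\beta|\le\eps B$, so (H3) is never triggered. Lemmas~\ref{lem:H2} and~\ref{lem:H1} cover the other two rules. \qed

\section{Additional proofs}\label{app:add}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:minimax}}

For a fixed delay $d$, each round occurs in at most $2d$ of the pairs defining $\tD$. Hence $\tD\le2d\sum_t\Delta_t^2$. In case (a) we have $\sum_t\Delta_t^2\le\delta^2T$. In case (b), $I_t\subseteq[t-d-1,t+d]$, so each pair of consecutive rounds lies in at most $2d+1$ feedback loops, and $\sum_t\Delta_t^2\le\sum_t\Delta_t\le(2d+1)V$. Both claims follow from \eqref{eq:exp1}.

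Case (c) follows from \eqref{eq:exp2} with $S=\emptyset$, the trivial bound $\sum_t\Delta_t^2\le T$, and
\begin{equation}\label{eq:DV}
\sum_t\Delta_t\le V+1+4\sqrt{D(V+1)} .
\end{equation}
To prove \eqref{eq:DV}, let $\Gamma_t=\sum_{s=2}^t\|\mu_s-\mu_{s-1}\|_\infty$ and draw $\omega$ uniformly from $[0,1)$. Mark round $m\ge2$ if $(\Gamma_{m-1},\Gamma_m]$ meets $\omega+\mathbb Z$. There are at most $V+1$ marks. Call $t$ \emph{hit} if some mark $m$ satisfies $\min I_t<m\le\max I_t$. This has probability $\min\{1,\Gamma_{\max I_t}-\Gamma_{\min I_t}\}\ge\Delta_t$, so it suffices to bound the number of hit rounds.

Let $o_t=|\{s<t:s+d_s\ge t\}|$, so that $\sum_t(d_t+o_t)\le2D$. Suppose that $t$ is hit by the mark $m$. If $m>t$, then $d_t\ge m-t$. If $m\le t$, then $f(t)<m$, so $o_t\ge t-m$. For any $x>0$, at most $(2x+1)(V+1)$ rounds lie within distance $x$ of a mark, and at most $2D/x$ other rounds are hit. Taking $x=\sqrt{D/(V+1)}$, or $x\to0$ if $D=0$, proves \eqref{eq:DV}. \qed

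\subsection{Proof of the lower bounds in Theorem~\ref{thm:minimax}}

A \emph{block} is an interval of rounds none of whose feedback arrives before the end of its last round. The next lemma combines the constructions of \citet{ACFS02} and \citet{CBGMM16}. Its first part says that the usual bandit lower bound survives when the losses are held constant on blocks.

\begin{lemma}\label{lem:blocks}
Suppose that the first $N$ rounds are partitioned into blocks of lengths $m_1,\dots,m_n$. Consider deterministic binary losses that are constant on each block and zero after round $N$. For every learner:
\begin{enumerate}[label=(\roman*),topsep=2pt,itemsep=0pt]
\item if $N\ge K$, some such sequence gives regret at least $\sqrt{KN}/32$;
\item some such sequence gives regret at least $\big(\sum_jm_j^2/8\big)^{1/2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We draw the loss vectors of the blocks independently. The actions in a block are then independent of its loss vector. It suffices to bound the average regret.

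For (i), let $\theta=\frac18\sqrt{K/N}$. Under $\mathbb P_0$ all losses are fair coins. Under $\mathbb P_a$ the loss of action $a$ has mean $\frac12-\theta$ instead. Let $N_a$ be the number of plays of $a$ in the first $N$ rounds. Under $\mathbb P_a$ the expected regret against $a$ is $\theta(N-\E_{\mathbb P_a}N_a)$. By the chain rule, the relative entropy between the laws of the actions and incurred losses under $\mathbb P_0$ and $\mathbb P_a$ is the expected number of blocks in which $a$ is played, multiplied by $-\frac12\ln(1-4\theta^2)$. This is at most $4\theta^2\E_{\mathbb P_0}N_a$. Pinsker's and Jensen's inequalities give
\[
\frac1K\sum_a\E_{\mathbb P_a}N_a\le\frac NK+N\theta\sqrt{\frac{2N}{K}}\le\frac34N .
\]
The average regret is thus at least $\theta N/4$.

For (ii), give the first two actions the losses $(0,1)$ or $(1,0)$ according to a random sign $\chi_j$ in block $j$, and give all other actions loss $1$. The learner's expected loss is at least $N/2$. The better of the first two actions has loss $N/2-\frac12|\sum_jm_j\chi_j|$. Khintchine's inequality, $\E|\sum_jm_j\chi_j|\ge(\sum_jm_j^2/2)^{1/2}$, finishes the proof.
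\end{proof}

Each rate $\rho$ is, up to a constant, a sum of at most five terms, so we may treat the terms separately.

\paragraph{The terms $\sqrt{\nu KT}$ and $K$.}
Stationary environments satisfy the drift and variation constraints of all three classes. Use the distributions $\mathbb P_a$ above with $N=T$ and blocks of length one, and multiply the losses by $2\sqrt\nu$. These are stationary environments with variance at most $\nu$, and one of them gives regret at least $\sqrt{\nu KT}/16$.

Next, let a uniformly random action always have loss $0$, and let all others have loss $1$. Until it plays this action, the learner behaves as it would if all losses were $1$. It therefore misses the action in all of the first $t$ rounds with probability at least $1-t/K$. Summing over $t\le K$ gives regret at least $(K-1)/2$. It follows that the lower bound $\Omega(\sqrt{KN})$ of Lemma~\ref{lem:blocks}(i) is also available in each class when $N<K$.

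\paragraph{Case (a).}
In the last environment the first $d+1$ actions are chosen without feedback, so the regret is at least $(d+1)/2$. Next, partition all $T$ rounds into blocks of length $d+1$, the last possibly shorter, and multiply the losses of Lemma~\ref{lem:blocks} by $\delta$. Then $\Delta_t\le\delta$, $\nu_t=0$, and $\sum_jm_j^2\ge(d+1)T/2$. This gives the terms $\delta\sqrt{KT}$ and $\delta\sqrt{dT}$.

\paragraph{Case (b).}
Use $n=\lfloor V\rfloor\ge V/2$ blocks of length $d+1$. The variation is at most $n$, and Lemma~\ref{lem:blocks} gives the terms $\sqrt{K(d+1)V}$ and $(d+1)\sqrt V$.

\paragraph{Case (c).}
For $1\le n\le T$, use $n$ blocks of length $m=\min\{\lfloor T/n\rfloor,1+\lfloor\sqrt{D/n}\rfloor\}$. Deliver the feedback of each block at its end, and give all later rounds delay zero. The variation is at most $n$, and the total delay is $nm(m-1)/2\le n(m-1)^2\le D$. With $n=1$ we have $m\ge\sqrt D$, so Lemma~\ref{lem:blocks}(ii) gives the term $\sqrt D$. With $n=\min\{\lfloor V\rfloor,T\}$ we have $nm\ge\frac14\min\{T,V+\sqrt{DV}\}$, so Lemma~\ref{lem:blocks}(i) gives the remaining term. \qed

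\end{document}
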